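# Filtering Over Undirected Expanding Graphs: Exact Gain Exponents and Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a fixed undirected graph, the gain of a filter is at most the peak of its frequency response. This guarantee fails when the graph expands and every incoming node is filtered on arrival. We determine what replaces it for $N$-node graphs whose adjacency matrix has norm at most one. For every nonzero Lipschitz response, the worst-case gain has upper growth exponent exactly $\frac12(1-\theta/\pi)$ in $N$. Here $\theta$ is the aperture of the widest lens around $[-1,1]$ on which the response is bounded and holomorphic. Graphs with $\log^7N$ signed edges per arrival attain this exponent. With nonnegative weights and degree at most five, the maximal exponent $\frac12$ occurs exactly when $\theta=0$. With signed weights, we also find the exponent for filters of order $\kappa\log N$, which reaches $\frac12$ at $\kappa=1/\pi$. Finally, for bounded signals and responses of smoothness $\alpha>\frac12$, the minimax regret of online filter learning is $\Theta(N^{2/(2\alpha+1)})$, even on nonnegatively weighted forests. This is the square of the rate under a uniformly random arrival order.

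**Index Terms.** Graph filters, expanding graphs, stability, online learning.

## I. Introduction

Graph filters are usually designed through their frequency response, and its peak bounds the gain on every fixed undirected graph. In a growing network, however, the prediction for a new node must use the graph available at that moment. Each prediction then comes from a different graph with a different Fourier basis. It is not clear whether the response still controls the predictions, or how hard it is to learn.

Earlier work bears on this question from three directions.

*Expanding graphs.* Das and Isufi [1] learn a filter online when edges point only from existing to incoming nodes. Later arrivals then leave earlier outputs unchanged, so all predictions come from one filtering operation on the final graph. Their Remark 1 suggests that undirected edges can be handled in the same way, starting from the single-arrival study [2]. The follow-up [3] treats filtering over expanding networks as a sequential decision problem.

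*Filter stability.* The works [4], [5] compare a filter on two nearby graphs under Lipschitz-type conditions. They do not bound the energy accumulated over a stream of arrivals.

*Nested matrices.* Two special responses appear in matrix analysis. The response $\lambda$ gives the triangular truncation, whose norm grows like $\log N$ [6]; random reorderings of it are studied in [7]. The response $1/(z-\lambda)$ gives an inverse triangular factor of a shifted matrix. Feischl [8] bounded such factors by $O(N^{1/2-\delta})$, and Gantumur [9] gave an explicit exponent.

We treat general responses, with sharp lower bounds on sparse graphs.

1. We determine the gain exponent of every Lipschitz response. In particular, any polynomial improvement over the trivial gain $\sqrt N$ *forces* the response to be analytic, even on nonnegative graphs of bounded degree.
2. We determine how the exponent depends on the filter order.
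3. We find the minimax regret for smooth responses. A random arrival order gives the usual rate of online nonparametric regression [10], [11], and the worst order gives its square.

The undirected setting is therefore substantially different from both the directed and the fixed one. Besides classical complex analysis, the proofs use Calderón's reproducing formula and the spectral theory of Toeplitz operators [13]. They also use polynomial extrapolation in a sampling parameter, in the spirit of [14].

Sec. II formulates the problem. Secs. III and IV treat deterministic and stochastic arrival orders, and Sec. V concludes. The appendices contain the proofs.

## II. Problem Formulation

Nodes $1,\dots,N$ arrive one at a time and form undirected weighted edges with earlier nodes. Let $A$ be the final adjacency matrix and $A_t$ its leading $t\times t$ block. Logarithms are natural, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|h\|_\infty$ is the supremum of $|h|$ on $[-1,1]$.

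**Assumption 1.** The matrix $A$ is real and symmetric, has zero diagonal, and satisfies $\|A\|\le1$.

Weights may be negative, as in correlation graphs.

### A. Filtering over undirected expanding graphs

As in [1], a filter with response $h:[-1,1]\to\mathbb R$ predicts the signal $x_t$ at node $t$ by

$$y_t(h)=\big[h(A_t)\tilde x_t\big]_t,\qquad \tilde x_t=(x_1,\dots,x_{t-1},0)^\top .$$

Let $F_h(A)$ be the lower triangular matrix whose $t$th row is the last row of $h(A_t)$. The map from $x$ to the predictions is $F_h(A)$ without its diagonal, and that diagonal has norm at most $\|h\|_\infty$. We call $\|F_h(A)\|$ the *gain*. Every row has norm at most $\|h\|_\infty$, so

$$\|F_h(A)\|\le\sqrt N\,\|h\|_\infty. \tag{1}$$

We take the supremum of the gain over three families of graphs with at most $N$ nodes:

- $\Gamma_N(h)$ ranges over all graphs satisfying Assumption 1.
- $\Gamma^{\rm sp}_N(h)$ ranges over those with at most $\log^7N$ edges per arrival.
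- $\Gamma^{+}_N(h)$ ranges over those with nonnegative weights, degree at most five, and at most two edges per arrival.

### B. Online filter learning

At time $t$, a learner that knows $N$ sees $A_t$, predicts $\hat x_t$, and then observes $x_t\in[-1,1]$. Its regret against a class $\mathcal H$ is

$$\sum_{t=1}^N(\hat x_t-x_t)^2-\inf_{h\in\mathcal H}\sum_{t=1}^N\big(y_t(h)-x_t\big)^2 .$$

We use the Sobolev ball $\mathcal H_\alpha$ of responses

$$h(\lambda)=\sum_{k\ge0}\frac{a_k\cos(\pi k\lambda/2)+b_k\sin(\pi k\lambda/2)}{(1+k)^{\alpha}},\qquad \sum_k(a_k^2+b_k^2)\le1 .$$

**Problem statement.** *Find the growth of the gain for each response and filter order, and the smallest regret that a learner can guarantee.*

## III. Deterministic Arrival Order

### A. Role of the frequency response

For $0<b<\pi$, define the lens

$$\Lambda_b=\Big\{z:\Big|\arg\frac{1+z}{1-z}\Big|<b\Big\}=\{\tanh(s/2):|\operatorname{Im}s|<b\}.$$

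Its boundary consists of two circular arcs meeting $[-1,1]$ at angle $b$. The *aperture* $\theta(h)$ is the supremum of those $b$ for which $h$ has a bounded holomorphic extension to $\Lambda_b$. It is zero if there is no such $b$.

**Theorem 1.** *Let $h\not\equiv0$ be real and Lipschitz on $[-1,1]$. Then*

$$\limsup_{N\to\infty}\frac{\log\Gamma_N(h)}{\log N}=\limsup_{N\to\infty}\frac{\log\Gamma^{\rm sp}_N(h)}{\log N}=\frac12\Big(1-\frac{\theta(h)}{\pi}\Big).$$

*Moreover, $\limsup_N\log\Gamma^+_N(h)/\log N=\frac12$ if and only if $\theta(h)=0$.*

*Proof.* See Appendix A. ∎

Write $\pi\omega(z)$ for the angle that $[-1,1]$ subtends at $z$, so that $\omega=1-b/\pi$ on the arcs of $\partial\Lambda_b$. The theorem sorts common designs as follows.

- Fixed polynomials, heat kernels, and rational filters with only real poles have exponent zero.
- A rational filter with poles $z_i\notin[-1,1]$ has exponent $\max_i\omega(z_i)/2$. For $1/(4+\lambda^2)$ this is about $0.148$. In the directed model, the same filter has bounded gain whenever $\|A\|\le1$.
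- A Lipschitz response that fails to be analytic at one interior point has exponent $\frac12$, even with nonnegative weights and degree at most five. This covers every nonzero response that vanishes on a stopband, however smooth it is.

**Remark 1.** The full formula needs signed weights. If $A$ is nonnegative, then $0\le F_{\lambda^k}(A)\le A^k$ entrywise. The gain of $\sum_kh_k\lambda^k$ is then at most $\sum_k|h_k|$.

### B. Role of the filter order

**Theorem 2.** *Fix $\kappa>0$. Over real polynomials $p$ of degree at most $\kappa\log N$ with $\|p\|_\infty\le1$, the suprema of $\Gamma_N(p)$ and of $\Gamma_N^{\rm sp}(p)$ are both $N^{\chi(\kappa)+o(1)}$, where*

$$\chi(\kappa)=\begin{cases}\kappa\operatorname{arccosh}\dfrac1{\pi\kappa}+\dfrac{\arcsin(\pi\kappa)}{\pi},&\kappa\le1/\pi,\\[2mm] 1/2,&\kappa\ge1/\pi.\end{cases}$$

*Proof.* See Appendix B. ∎

Thus order $(\log N)/\pi$ already attains the exponent in (1).

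### C. Regret analysis

**Theorem 3.** *Fix $\alpha>\frac12$. Under Assumption 1, the minimax regret against $\mathcal H_\alpha$ is $\Theta(N^{2/(2\alpha+1)})$. The lower bound holds for randomized learners, on forests with nonnegative weights and at most two edges per arrival.*

*Proof.* See Appendix C. ∎

In the lower bound, the graph stores a constant fraction of the signal energy in one mode. Incoming nodes retune the frequency of this mode and route it to one new node after another, so the same energy is reused $\Theta(N)$ times. The filters in the construction nevertheless make bounded predictions.

## IV. Stochastic Arrival Order

Now fix a graph satisfying Assumption 1 and a signal on it, and let the nodes arrive in uniformly random order.

**Proposition 1.** *Let $\|h\|_\infty\le1$. With probability at least $1-\delta$, the squared gain of $h$ is at most $\log(3N^3/\delta)$.*

**Theorem 4.** *Fix $\alpha>\frac12$. Under a uniformly random order, the minimax expected regret against $\mathcal H_\alpha$ is $\Theta(N^{1/(2\alpha+1)})$.*

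*Proof.* See Appendix C for both statements. ∎

The proofs also cover the responses that are bounded by one and $1$-Lipschitz. For this class, the regret is $\Theta(N^{1/3})$ in random order and $\Theta(N^{2/3})$ in the worst order.

## V. Conclusion

On undirected expanding graphs, the worst-case gain of a filter is governed by the analytic continuation of its response. An unfavourable arrival order also squares the cost of learning a smooth response. Two questions remain open here: the exact exponent for nonnegative weights when $0<\theta(h)<\pi$, and the behaviour of shifts that are renormalized after every arrival.

## Appendix A: Proof of Theorem 1

Lemmas 1–4 are stated and proved in Appendix D. Constants may depend on $h$ and on fixed parameters.

We first remove self-loops. Let $Q$ be symmetric with $\|Q\|\le1$, and let $X=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Then $Q\otimes X$ satisfies Assumption 1. Let the two copies of each node arrive consecutively. On input $x\otimes(1,1)$, output $2t$ equals $[F_h(Q)x]_t$. Hence

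$$\|F_h(Q)\|\le\sqrt2\,\|F_h(Q\otimes X)\|. \tag{2}$$

Call $g(\lambda)=h(a+r\lambda)$ a *zoom* of $h$ if $r>0$ and $|a|+r\le1$. Zooms are uniformly bounded and uniformly Lipschitz, and a zoom of a zoom is a zoom. Taking $Q=aI+rA$ gives

$$\Gamma^{\rm sp}_N(g)\le\sqrt2\,\Gamma^{\rm sp}_{2N}(h),\qquad N\ge2. \tag{3}$$

**Step 1: the upper bound.** If $\theta(h)=0$, use (1). Otherwise take $0<b'<b<\theta(h)$. Write $h=h_0+g$, where $h_0$ is affine and $g(\pm1)=0$.

The function $g(\tanh(s/2))$ is bounded for $|\operatorname{Im}s|<b$ and is $O(e^{-|s|})$ on the real line. The two-constants theorem, applied in rectangles of fixed size, shows that it is $O(e^{-c|\operatorname{Re}s|})$ for $|\operatorname{Im}s|\le b'$. Cauchy's formula over $\partial\Lambda_{b'}$ therefore represents $g$ on $[-1,1]$, including the endpoints.

On this contour, $|dz|/\operatorname{dist}(z,[-1,1])\le C|ds|$. Lemma 1 gives

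$$\Gamma_N(g)\le CN^{(1-b'/\pi)/2}.$$

For $h_0$, integration over a large circle gives $\Gamma_N(h_0)=O(N^\epsilon)$ for every $\epsilon>0$. Now let $b'\uparrow\theta(h)$.

**Step 2: small gain on nonnegative graphs forces $\theta(h)>0$.** Suppose $\Gamma^+_N(h)\le CN^\gamma$ with $0<\gamma<\frac12$. Put $\eta=(\frac12-\gamma)(\log2)/24$. Let $g$ be any zoom; all constants below are uniform over zooms. For even $d$, the measure $\mu_d$ of Lemma 2 satisfies

$$\Big|\int g(a+r\lambda)\,d\mu_d(\lambda)\Big|\le C\min\{e^{-24\eta d},r\},\qquad |a|+r\le1. \tag{4}$$

The second bound holds because $\mu_d$ has total mass zero and $g$ is Lipschitz.

Let $M(\xi)=\int\cos(\xi\lambda)\,d\mu_d(\lambda)$. Since

$$\frac{\eta^2}{\eta^2+\lambda^2}=\int_0^\infty\eta e^{-\eta\xi}\cos(\xi\lambda)\,d\xi$$

and $|M|\le1$, Lemma 2(i) gives $\int_0^{5d}|M|\ge e^{-5\eta d}$ for large $d$. Set

$$m=\lceil\eta d\rceil,\qquad W(\xi)=\Big(\frac{\sin(\xi/5d)}{\xi/5d}\Big)^{2m},\qquad c_d=\int_0^\infty M^2W\,\frac{d\xi}{\xi}.$$

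The integral is finite because $M(0)=0$. On $[0,5d]$ we have $W\ge e^{-m}$, so Cauchy–Schwarz gives $c_d\ge e^{-12\eta d}$ for large $d$.

The function $W$ is the Fourier transform of a probability measure on $[-1,1]$. Let $\nu$ be the convolution of that measure with $\mu_d*\mu_d$. Extend $g$ to a compactly supported Lipschitz function, so that $\int|\hat g|\le C$, and define

$$g_d(a)=g(a)-\frac1{c_d}\int_0^{1/6}\!\!\int g(a+r\lambda)\,d\nu(\lambda)\,\frac{dr}r .$$

By (4), $|g-g_d|\le Cde^{-12\eta d}$ on $[-\frac12,\frac12]$. Moreover,

$$\hat g_d(\xi)=\hat g(\xi)\cdot\frac1{c_d}\int_{|\xi|/6}^\infty M(y)^2W(y)\,\frac{dy}y .$$

This multiplier lies in $[0,1]$ and is at most $c_d^{-1}(30d/|\xi|)^{2m}$. It is therefore also at most the square root of the latter bound, which yields

$$\sup|g_d^{(m)}|\le Cc_d^{-1/2}(30d)^m\le C(C_0m)^m.$$

By Taylor's theorem, $g$ is within $Ce^{-cm}$ of a polynomial of degree below $m$ on a fixed interval around $0$. Every large $m$ occurs. Bernstein's converse theorem thus extends $g$ holomorphically to a fixed disc $|z|<\delta$, with a uniform bound.

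Apply this to the zooms with $r=1-|a|$. Then $h$ is holomorphic and uniformly bounded on all the discs $|z-a|<\delta(1-|a|)$. These cover a lens, so $\theta(h)>0$. Together with Step 1, this proves the statement about $\Gamma_N^+$.

**Step 3: the exact aperture.** Suppose $\Gamma^{\rm sp}_N(h)\le CN^\gamma$ with $0<\gamma<\frac12$. We show that $\theta(h)\ge b_*:=\pi(1-2\gamma)$. This completes the proof, because a two-node graph shows that the exponent is nonnegative.

For large $N$ we have $\Gamma_N^+\le\Gamma_N^{\rm sp}$. By Step 2, $h$ is bounded and holomorphic on some $\Lambda_{b_0}$ with $b_0\le\pi/2$. This lens is convex, so the same holds uniformly for all zooms $g$.

Fix $0<\rho<1$. Then $g(\rho\,\cdot)$ is within $1/n$ on $[-1,1]$ of a real polynomial $p$ of degree $O(\log n)$. By (1) and (3), $\Gamma^{\rm sp}_{4n}(p)\le Cn^\gamma$. Lemma 4 and (10) now give

$$|\Phi_{g(\rho^2\cdot)}(\tau)|\le Cn^\gamma\qquad\text{for }2\pi|\tau|\le\log n .$$

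Take $n=\lceil e^{2\pi|\tau|}\rceil+1$. By (9), the Fourier transform of $g(\rho^2\tanh(s/2))\operatorname{sech}(s/2)$ is $O(e^{-b_*|\tau|})$. Fourier inversion extends $g$ to $\rho^2\Lambda_{b_*}$. Letting $\rho\uparrow1$, all zooms extend to $\Lambda_{b_*}$, with a common bound on each compact subset.

It remains to bound $h$ near $\pm1$. Take $b<b'<b_*$. For small $t_0$, the sector

$$\Sigma=\{1-te^{i\phi}:0<t\le t_0,\ |\phi|\le b'\}$$

lies in $\Lambda_{b_*}$ and contains the part of $\Lambda_b$ near $1$. By the identity theorem, the zoom with $a=1-r$ equals $h(1-r(1-z))$ on $\Sigma$. These zooms are uniformly bounded on the arc $t=t_0$, so $h$ is bounded on $\Sigma$. The same argument applies at $-1$. Hence $h$ is bounded on $\Lambda_b$ for every $b<b_*$. ∎

## Appendix B: Proof of Theorem 2

For $\beta>0$, let $\psi(\beta)=\pi^{-1}\arctan(1/\sinh\beta)$. On the ellipse $z=\cosh(\beta+i\phi)$,

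$$\pi\omega(z)=2\arctan\frac{|\sin\phi|}{\sinh\beta}\le2\pi\psi(\beta).$$

If $p$ has degree at most $K$ and $\|p\|_\infty\le1$, Bernstein's inequality gives $|p|\le e^{K\beta}$ on this ellipse. Cauchy's formula and Lemma 1 yield

$$\Gamma_N(p)\le C_\beta\,e^{K\beta}N^{\psi(\beta)}. \tag{5}$$

Since $\psi'(\beta)=-1/(\pi\cosh\beta)$, we have $\inf_\beta(\kappa\beta+\psi(\beta))=\chi(\kappa)$. This proves the upper bound.

For the lower bound, fix $0<\kappa_0<\min\{\kappa,1/\pi\}$. Choose $\beta$ with $-\psi'(\beta)=\kappa_0$, and put $z=i\sinh\beta$. The $k$th Chebyshev coefficient of $1/(z-\lambda)$ is $O(e^{-k\beta})$.

Let $n=\lfloor N/4\rfloor$ and $2\pi\tau=\log n$, and let $\epsilon>0$ be small. For fixed $\rho<1$ close enough to $1$, (11) gives

$$|\Phi_{1/(z-\rho\,\cdot)}(\tau)|\ge c\,n^{\psi(\beta)-\epsilon/2}.$$

By (10), the Chebyshev terms with $k>\beta^{-1}\log n$ contribute $o(1)$. Apply Lemma 4 to the remaining terms. For large $n$, some Chebyshev polynomial $T_k$ then satisfies

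$$1+\Gamma_N^{\rm sp}(T_k)\ge e^{k\beta}n^{\psi(\beta)-\epsilon}.$$

Comparison with (5) at $\beta\pm\sqrt\epsilon$ shows that $k/\log n=\kappa_0+O(\sqrt\epsilon)$. Thus $k\le\kappa\log N$, and the gain is at least $N^{\chi(\kappa_0)-O(\sqrt\epsilon)}$. Let $\epsilon\downarrow0$ and then $\kappa_0\uparrow\min\{\kappa,1/\pi\}$. ∎

## Appendix C: Proofs of Theorems 3 and 4 and Proposition 1

### Upper bounds

We use [12, Thm. 1]. For features $z_t\in\ell^2$, outcomes in $[-1,1]$ and any $\varrho>0$, it gives a learner whose regret against all linear predictors of norm at most one is at most

$$\varrho+\log\det\Big(I+\varrho^{-1}\sum_tz_tz_t^\top\Big).$$

Take the features $(1+k)^{-\alpha}y_t(\phi)$, where $\phi$ runs over the sines and cosines defining $\mathcal H_\alpha$. Suppose $\mathbb E\sum_ty_t(\phi)^2\le E$ for each such $\phi$. By Hadamard's and Jensen's inequalities, the expected regret is at most

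$$\varrho+2\sum_{k\ge1}\log\big(1+Ek^{-2\alpha}/\varrho\big)\le\varrho+C_\alpha(E/\varrho)^{1/(2\alpha)}.$$

The choice $\varrho=E^{1/(2\alpha+1)}$ gives $O(E^{1/(2\alpha+1)})$.

We can always take $E=N^2$. In random order, node $t$ is uniform among the first $t$ nodes, given their set. Hence $\mathbb E[\phi(A_t)x_{1:t}]_t^2\le1$. Masking $x_t$ changes this entry by at most one, so we can take $E=4N$.

### A common lower bound

We use instances with a scale $Y$ and $n=\lfloor(Y^2N)^{1/(2\alpha+1)}\rfloor$ smooth bumps $\phi_1,\dots,\phi_n$. These are translates of a fixed bump rescaled to width of order $1/n$, with disjoint supports. The instances have three properties.

1. Each signal value is either a prescribed zero or a fresh uniform sign.
2. At each time, at most one $y_t(\phi_j)$ is nonzero, and its magnitude is at most $Y$.
3. For each $j$, the sum $Z_j=\sum_tx_ty_t(\phi_j)$ has $q\asymp N/n$ nonzero terms, each of magnitude at least $cY$.

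By property 1, every learner has expected loss at least $\mathbb E\sum_tx_t^2$. The martingale sums $Z_j$ satisfy $\mathbb EZ_j^2\ge c^2qY^2$ and $\mathbb EZ_j^4\le3q^2Y^4$. Hölder's inequality gives $\mathbb E|Z_j|\ge c'Y\sqrt q$.

Choose $h=a\sum_j\operatorname{sign}(Z_j)\phi_j$. Its $k$th derivative is $O(an^k)$ for each integer $k$. By interpolation, $h\in\mathcal H_\alpha$ when $a=c_1n^{-\alpha}$ and $c_1$ is small. The expected regret is then at least

$$2a\sum_j\mathbb E|Z_j|-a^2Y^2N\ \ge\ c''aY\sqrt{nN}-a^2Y^2N=\Omega(n), \tag{6}$$

after decreasing $c_1$ if necessary.

For Theorem 4, take $Y=1$. Choose bumps supported in $(0,1)$ with peak value one. For each bump, use $q=\lfloor N/(2n)\rfloor$ disjoint edges whose weight is the location of its peak. Leave the remaining nodes isolated, and give all nodes independent signs. In every order, the earlier endpoint of such an edge has prediction zero. The later endpoint has $y_t(\phi_j)$ equal to half its neighbour's signal. Thus (6) applies.

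For $\alpha=1$, the filters $h$ above are bounded by one and $1$-Lipschitz. Conversely, all such responses lie in a fixed multiple of $\mathcal H_1$. This justifies the statement at the end of Sec. IV.

### The forest for Theorem 3

Here $Y=\sqrt N$, so $n=o(N)$. Fix a constant $\ell\ge2$ with $n^{\ell-1}\ge N$ for large $N$. Set

$$m=\lfloor N/8\rfloor,\qquad q=\lfloor N/(8\ell n)\rfloor,\qquad\lambda_j=2+j/n,\qquad w=\epsilon/n,$$

where $\epsilon$ is a small constant. We build a matrix $S$ of norm at most $6$ and take $A=S/6$. Signal values are zero unless stated otherwise.

*The core.* First, $2m$ isolated nodes arrive with independent signs. Let $R$ consist of $m$ of them with equal sign. Add a hub $o$. For each $r\in R$, add a connector joined to $r$ with weight $1$ and to $o$ with weight $m^{-1/2}$. Up to this point the norm is at most $\sqrt2$.

*Tuning.* There follow $n$ phases. Phase $j$ begins by attaching a tuning leaf to $o$. Its weight makes the squared weights of all tuning leaves sum to

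$$\tau_j^2=\lambda_j^2(\lambda_j^2-2)/(\lambda_j^2-1),$$

which increases with $j$. Consider the normalized vectors representing $R$, the connectors, $o$ and the tuning weights. On their span, the core acts as a path with weights $1,1,\tau_j$. Its spectrum therefore consists of the simple eigenvalues $\pm\lambda_j$ and points of $[-1,1]$.

In this basis, the unit eigenvector $v_0$ for $\lambda_j$ is proportional to

$$\big(1,\ \lambda_j,\ \lambda_j^2-1,\ \tau_j(\lambda_j^2-1)/\lambda_j\big).$$

Hence

$$v_0(o)\ge\tfrac14,\qquad|\langle v_0,x\rangle|\ge\sqrt m/12. \tag{7}$$

*Routing.* Phase $j$ continues with a depth-first traversal of a new tree of *cells*. This tree has one cell on level $1$, at most $n$ children per cell, and exactly $q$ leaves, all on level $\ell$. A cell is processed as follows.

1. Add a node $p$, joined to the $p$-node of the parent cell by a *weak* edge of weight $2w$. On level $1$, the weak edge goes to $o$ and has weight $\sqrt2w/v_0(o)\le6w$.
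2. Add $p'$, joined to $p$ with weight $\lambda_j$. The cell is now *open*. On level $\ell$, the node $p'$ is a *probe* and receives a fresh sign.
3. Process the children. Then *close* the cell by joining a new node $p''$ to $p$ with weight $4$.

The construction uses at most $N$ nodes, and we pad it at the start with isolated nodes. It is a nonnegative forest with at most two edges per arrival.

*The spectrum in phase $j$.* Write $S_t=U+V$, where $V$ holds the weak edges. They form a forest with at most $n$ children per node, so

$$\|V\|\le12w\sqrt n=o(1),\qquad\|V\|^2\le144\epsilon w.$$

A cell closed in phase $i$ has eigenvalues $0$ and $\pm\sqrt{\lambda_i^2+16}$. Thus $\|U\|\le5$, and $\lambda_j$ is the only eigenvalue of $U$ in $(1,4)$. Its eigenspace is spanned by $v_0$ and the vectors $(e_p+e_{p'})/\sqrt2$ of the open cells.

Let $\Pi$ be the projection onto this eigenspace. There, $\Pi V\Pi=wJ$, where $J$ is the adjacency matrix of an unweighted path with at most $\ell+1$ vertices.

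By Weyl's inequality, $S_t$ has at most $\ell+1$ eigenvalues in $[\frac32,\frac72]$. Let $\lambda_j+w\zeta$ be one of them, with unit eigenvector $v$. Projecting the eigenvalue equation by $I-\Pi$ and by $\Pi$ gives

$$\|(I-\Pi)v\|\le2\|V\|,\qquad\|(J-\zeta)\Pi v\|\le2\|V\|^2/w\le288\epsilon. \tag{8}$$

In particular, $|\zeta|\le3$ when $\epsilon$ is small.

*The bumps.* Fix a smooth $\phi:\mathbb R\to[0,1]$ supported in $[-3,3]$. Choose it to be one at the top eigenvalue of the path with $\ell+1$ vertices, and zero at the other eigenvalues. Put

$$\phi_j(\lambda)=\phi\big((6\lambda-\lambda_j)/w\big).$$

Since $1/n>6w$, we have $\phi_j(A_t)=0$ outside phase $j$. This gives property 2.

At a probe, $J$ has $\ell+1$ vertices. For each eigenvector $v$ above, (8) and the spectral theorem give

$$\|(\phi_j(A_t)-\phi(J)\Pi)v\|\le288\epsilon\operatorname{Lip}(\phi)+2\|V\|.$$

On the span of the other eigenvectors, $\phi_j(A_t)$ vanishes. On that span $\Pi$ has norm at most $2\|V\|$, because $\|(S_t-\lambda_j)\Pi\|\le\|V\|$. Therefore

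$$\|\phi_j(A_t)-\phi(J)\Pi\|\le C_\ell\epsilon+o(1).$$

The corner entry of $\phi(J)$ is a constant $c_\ell>0$. Also $\Pi\tilde x_t=\langle v_0,x\rangle v_0$, because $\tilde x_t$ vanishes on the open cells. By (7),

$$|y_t(\phi_j)|\ge\frac{c_\ell\sqrt m}{12\sqrt2}-(C_\ell\epsilon+o(1))\sqrt N\ge c\sqrt N$$

for small $\epsilon$. This is property 3, and (6) completes the proof. ∎

### Proof of Proposition 1

Reveal the order from last to first. Let $f_t$ be row $t$ of $F_h$, written as a column vector indexed by the original node names. Then $\|f_t\|\le1$. Given the later arrivals, node $t$ is uniform among the remaining nodes, so $\mathbb Ef_tf_t^\top\preceq I/t$. Hence $\mathbb E\exp(f_tf_t^\top)\preceq(1+2/t)I$.

Repeated use of the Golden–Thompson inequality gives

$$\mathbb E\operatorname{tr}\exp\Big(\sum_tf_tf_t^\top\Big)\le N\prod_{t=1}^N(1+2/t)\le3N^3 .$$

Markov's inequality finishes the proof. ∎

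## Appendix D: Auxiliary Derivations

**Lemma 1 (one pole).** *For real unit vectors $u,v$ and nonreal $z$,*

$$\big|u^\top F_{1/(z-\cdot)}(A)\,v\big|\le\frac{32\,N^{\omega(z)/2}}{\operatorname{dist}(z,[-1,1])}.$$

*Proof.* By the spectral theorem, $u^\top F_hv=\int h\,d\mu$ for a finitely supported signed measure $\mu$ on $[-1,1]$. Its total variation is at most $\sum_t|u_t|\le\sqrt N$. Write $G_\mu(z)=\int(z-\lambda)^{-1}d\mu(\lambda)$.

For real $x>1$, let $F=F_{1/(x-\cdot)}$. The rows of $F$ are orthogonal for the form $xI-A$. Thus $F(xI-A)F^\top$ is diagonal, with entries $[(xI-A_t)^{-1}]_{tt}\le1/(x-1)$. It follows that $|G_\mu(x)|\le\|F\|\le1/(x-1)$. Likewise, $|G_\mu(x)|\le1/|x+1|$ for $x<-1$.

Let $f=N^{-1/2}|G_\mu|$ on $[-1,1]$ and $f=|G_\mu|$ on the rest of $\mathbb R$. Then $f\le\sum_\nu|G_\nu|$, where $\nu$ runs over the four positive measures $\mu_\pm/\sqrt N$ and $\delta_{\pm1}$. Each has mass at most one.

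By conjugation, assume $\operatorname{Im}z>0$. Let $P_z$ be the Poisson measure at $z$, and put $\delta=\operatorname{dist}(z,[-1,1])$. We follow Kolmogorov's argument. The function $\operatorname{Re}(iG_\nu)^{1/2}$ is harmonic in the upper half-plane and at least $|G_\nu|^{1/2}/\sqrt2$. Hence $\int|G_\nu|^{1/2}dP_z\le\sqrt{2/\delta}$, and so $\int f^{1/2}dP_z\le\sqrt{32/\delta}$.

Finally, $G_\mu$ is rational with real poles, and $P_z([-1,1])=\omega(z)$. By Jensen's inequality,

$$\log|G_\mu(z)|\le\int\log|G_\mu|\,dP_z\le\tfrac12\omega(z)\log N+\log(32/\delta).\qquad∎$$

**Lemma 2 (a depth-first tree).** *For every even $d\ge2$, there is a symmetric signed measure $\mu_d$ on $[-1,1]$, with total mass zero and total variation at most one, such that:*

*(i) $\big|\int\eta^2(\eta^2+\lambda^2)^{-1}d\mu_d\big|\ge4\eta e^{-4\eta(d+1)}$ for all $\eta>0$;*

*(ii) $\big|\int h(a+r\lambda)\,d\mu_d\big|\le\sqrt2\,2^{-d/2}\,\Gamma^+_{2^{d+3}}(h)$ for all $h$, whenever $r>0$ and $|a|+r\le1$.*

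*Proof.* Grow the complete binary tree of depth $d$ in depth-first order. When the subtree of a node is finished, attach one pendant vertex to that node. The adjacency matrix $B$ has degree at most four, so $\|B/4\|\le1$.

For each of the $2^d$ binary-tree leaves $t$, consider the measure representing $g\mapsto[g(B_t/4)]_{t,\rm root}$. Let $\mu_d$ be the average of these measures. It is symmetric because the tree is bipartite and $d$ is even. The claims on mass and variation follow from the spectral theorem.

For (i), put $y=4\eta$. On any rooted tree, the root entry of the resolvent at $iy$ is $-iR$, where

$$R=\Big(y+\sum_{\rm children}R_c\Big)^{-1}>0.$$

A finished subtree has a pendant child with $R_c=1/y$, so it has $R\le y$.

When leaf $t$ arrives, the graph is the path from the root to $t$, with at most one finished subtree at each vertex. Eliminating these subtrees from $iyI-B_t$ leaves a tridiagonal matrix. Its off-diagonal entries are $-1$, and its diagonal entries are $iy_k$ with $y\le y_k\le2y$. The corner entry of its inverse is $1/(i^{d+1}D_d)$, where

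$$D_k=y_kD_{k-1}+D_{k-2},\qquad D_{-1}=1,\quad D_{-2}=0 .$$

By induction, $0<D_d\le(y+\sqrt{1+y^2})^{d+1}\le e^{y(d+1)}$. Taking imaginary parts gives

$$[y(y^2I+B_t^2)^{-1}]_{t,\rm root}=(-1)^{d/2}/D_d .$$

The sign is the same for all leaves, which proves (i).

For (ii), use $A=\frac r4B\otimes I+|a|I\otimes X$, with $X$ and the ordering as in (2). This graph belongs to the family defining $\Gamma^+_{2^{d+3}}$. Take the input $e_{\rm root}\otimes(1,\pm1)$, with the sign of $a$. The output at the second copy of leaf $t$ is $\pm[h(aI+rB_t/4)]_{t,\rm root}$. Cauchy–Schwarz over the leaves gives (ii). ∎

For the last two lemmas, let $P$ be the operator on $\ell^2(\mathbb Z)$ with entries $c_{t-s}$, where

$$c_0=0,\qquad c_k=\frac{2\sin(\pi k/2)}{\pi k}.$$

Its symbol is $\operatorname{sign}\cos\phi$, so $\|P\|=1$. Let $P_t$ be its compression to the indices $s\le t$. For continuous $g$ and real $\tau$, define

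$$\Phi_g(\tau)=\frac{\cosh\pi\tau}{2\pi}\int_{\mathbb R}g(\tanh(s/2))\operatorname{sech}(s/2)\,e^{i\tau s}\,ds. \tag{9}$$

Directly from the definition,

$$|\Phi_g(\tau)|\le e^{\pi|\tau|}\|g\|_\infty. \tag{10}$$

**Lemma 3 (a stationary expansion).** *Let $\zeta=i\tanh\pi\tau$ and $x_s=\zeta^{n-s}$ for $s\le n$. Then $[g(P_t)x_{\le t}]_t=\Phi_g(\tau)x_t$ for every $t\le n$. Moreover, for $\operatorname{Im}z>0$,*

$$|\Phi_{1/(z-\cdot)}(\tau)|=|z^2-1|^{-1/2}e^{\pi\tau\omega(z)}. \tag{11}$$

*Proof.* Put $u=\frac12+i\tau$. The substitution $\lambda=\tanh(s/2)$ gives

$$\Phi_g(\tau)=\frac{\sin\pi u}{\pi}\int_{-1}^1g(\lambda)(1-\lambda)^{-u}(1+\lambda)^{u-1}\,d\lambda .$$

For $g=1/(z-\cdot)$, Euler's integral evaluates this as $(z-1)^{-u}(z+1)^{u-1}$. This proves (11).

In the coordinates $k=t-s$, every $P_t$ is the same Toeplitz operator $\mathcal T$. It suffices to show that $\sum_k[g(\mathcal T)]_{k0}\zeta^k=\Phi_g(\tau)$.

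For real $z>1$, factor $z-\operatorname{sign}\cos\phi=|O(e^{i\phi})|^2$, with $O$ outer and $O(0)>0$. The first column of $(z-\mathcal T)^{-1}$ has generating function

$$\frac1{O(\zeta)O(0)}=\exp\Big(-\int_{-\pi}^{\pi}\frac{\log(z-\operatorname{sign}\cos\phi)}{1-\zeta e^{-i\phi}}\frac{d\phi}{2\pi}\Big)=(z-1)^{-u}(z+1)^{u-1}.$$

The last step uses

$$\int_{-\pi/2}^{\pi/2}\frac{1}{1-\zeta e^{-i\phi}}\frac{d\phi}{2\pi}=\frac12+\frac{\arctan\zeta}{\pi}=u.$$

The functions $1/(z-\cdot)$ with $z>1$ span a dense subspace of $C[-1,1]$, so the identity holds for every continuous $g$. ∎

**Lemma 4 (sparse realization).** *Fix $0<\rho<1$ and $L>0$, and let $n\ge2$. If $p$ is a real polynomial of degree at most $L\log n$ with $\|p\|_\infty\le1$, then*

$$|\Phi_{p(\rho\,\cdot)}(\tau)|\le C_{\rho,L}\big(1+\Gamma^{\rm sp}_{4n}(p)\big)\qquad\text{for }2\pi|\tau|\le\log n .$$

*Proof.* By (10), we may assume that $n$ is large. Put $K=\lceil L\log n\rceil$ and $\Phi=\Phi_{p(\rho\,\cdot)}(\tau)$.

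Consider operators $Q$ acting on a "past" space followed by the coordinates $1,\dots,n$. Let $F'(Q)$ have the $n$ rows $e_t^\top p(\rho Q_t)$. Since $|\zeta|\le1-1/n$, Lemma 3 gives

$$\|F'(P_n)\|\ge(1-|\zeta|^{2n})^{1/2}|\Phi|\ge|\Phi|/2 .$$

*Making the past finite.* Let $H=(c_{t-s})_{1\le t\le n,\ s\le0}$. The factor $\sin(\pi(t-s)/2)$ has rank two. On each dyadic block of values of $t$, expand $1/(t-s)$ about the midpoint. The resulting geometric series has ratio at most $\frac13$. For any fixed $C$, truncation therefore gives a matrix $H'$ of rank $O(\log^2n)$ with $\|H-H'\|\le n^{-C}$.

The absolute coefficients of $p$ sum to $e^{O(K)}$. For large $C$, replacing $H$ and $H^\top$ by $H'$ and $H'^\top$ thus changes $F'$ by at most one.

Next, compress the past to the span of $P_0^k$ applied to the rows of $H'$, for $0\le k\le K$. This span has dimension $O(\log^3n)$. The compression does not change $Q_t^ke_t$ for $k\le K$. We obtain a finite symmetric $Q$ with $\|Q\|\le1+1/n$, and real unit vectors $u,v$ with

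$$|u^\top F'(Q)v|\ge|\Phi|/2-1 .$$

*Sampling the edges.* For $1\le s<t\le n$, independently replace the entry $c=c_{t-s}$ and its transpose by

$$\epsilon\operatorname{sign}(c)\operatorname{Poisson}(|c|/\epsilon).$$

Call the result $Q+\Delta$. The $k$th moment of such an entry is a polynomial in $\epsilon$ of degree at most $k$, with constant term $c^k$. Hence

$$f(\epsilon)=\mathbb E\,u^\top F'(Q+\Delta)v$$

is a polynomial of degree at most $K$, and $f(0)=u^\top F'(Q)v$.

Let $\sigma=C_1\log n$ and $\epsilon_0=1/(\sigma^2\log n)$, with $C_1$ large. Markov's polynomial inequality gives $|f'|\le2K^2\epsilon_0^{-1}\max_{[0,\epsilon_0]}|f|$ on $[0,\epsilon_0]$. We can therefore fix $\epsilon\in[\epsilon_0/(4K^2),\epsilon_0]$ with $|f(\epsilon)|\ge|f(0)|/2$.

*Discarding bad samples.* Write $\Delta=\sum_{s<t}\Delta_{st}$. Since $\sigma\epsilon\le1$,

$$\log\mathbb Ee^{\pm\sigma\Delta_{st}}\preceq\sigma^2\epsilon|c_{t-s}|\,(e_se_s^\top+e_te_t^\top).$$

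The absolute row sums of the $n\times n$ block are at most $\log n$. For independent symmetric matrices $Y_i$, [15, Lemma 3.4] states that

$$\mathbb E\operatorname{tr}\exp\sum_iY_i\le\operatorname{tr}\exp\sum_i\log\mathbb Ee^{Y_i}.$$

It follows that $\mathbb Ee^{\sigma\|\Delta\|}\le2en$.

Chebyshev's growth bound gives $\|F'(Q+\Delta)\|\le\sqrt n\,2^Ke^{K\|\Delta\|}$. For large $C_1$, the event $\|\Delta\|>(1-\rho)/2$ thus contributes $o(1)$ to $f(\epsilon)$. Outside this event, $\|\rho(Q+\Delta)\|\le1$ and $\|F'\|\le\sqrt n$.

Each degree within the sampled block is bounded by a Poisson variable of mean at most $\epsilon^{-1}\log n=O(\log^6n)$. So the samples with a degree above a large multiple of $\log^6n$ also contribute $o(1)$.

Some remaining sample has $\|F_p(\rho(Q+\Delta))\|\ge|\Phi|/4-1$. Removing its loops by (2) gives a graph with at most $4n$ nodes and $O(\log^6n)$ edges per arrival. ∎
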